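# POLYLOGARITHMIC HYPERBOLIC LIFTS OF LOW-DIMENSIONAL AND UNIFORMLY CURVED CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexity of circular cone trace functions rests on explicit spectral values, which a general cone does not provide. We show that a few extra variables can supply them. Let $K$ be any proper cone of dimension three or four, or a cone of any fixed dimension whose base has curvature between two positive constants. Then $K$ is within $\delta$ of a projected section of a hyperbolicity cone whose dimension and degree are polylogarithmic in $1/\delta$. This cone has spectral values in closed form, and every convex function has a convex trace function on it. For lattice polygons and lattice 3-polytopes with coordinates in $[0,N]$ the representation is exact and polylogarithmic in $N$, which is impossible for semidefinite representations. The bounds count variables and spectral values, not coefficients.

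2020 *Mathematics Subject Classification.* 90C25, 52A27, 52B12, 26B25.

*Key words and phrases.* Circular cone, trace function, hyperbolic polynomial, extended formulation.

## 1. Introduction

For $0<\theta<90^\circ$, the circular cone is
$$\mathcal L_\theta:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid x_1\ge\|x_2\|\cot\theta\}.$$
Zhou and Chen [22] attach to it the spectral values $x_1-\|x_2\|\cot\theta$ and $x_1+\|x_2\|\tan\theta$. Whenever spectral values $\lambda_j$ are available, a scalar function $f$ has a *trace function*
$$f^{\rm tr}(x):=\sum_j f(\lambda_j(x)).\tag{1.1}$$
Wu, Chang and Lin [20] prove that, for a convex $C^2$ function $f$, the function $f^{\rm tr}$ is convex on $\mathcal L_\theta$ under a monotonicity condition depending on $\theta$. They point out that other nonsymmetric cones would need a decomposition formula of their own. We look for one formula that serves many cones.

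Let $3\le d<n$, and let $q$ be a form of degree $d$ on $\mathbb R^{n-1}$ with $|q(x_2)|\le\|x_2\|^d$. Write $x_2=\|x_2\|\bar x_2$ with $\|\bar x_2\|=1$, and put
$$\lambda_j(x):=x_1-\|x_2\|\cos\omega_j,\qquad \omega_j:=\frac{\arccos q(\bar x_2)+2\pi(j-1)}{d},\qquad 1\le j\le d.\tag{1.2}$$
Since $\sum_j\cos\omega_j=0$ and $\sum_j\cos^2\omega_j=d/2$, we have the decomposition
$$x=\sum_{j=1}^d\lambda_j(x)u_x^{(j)},\qquad u_x^{(j)}:=\tfrac1d\big(1,\,-2\cos\omega_j\,\bar x_2\big).\tag{1.3}$$
The smallest spectral value is $\lambda_1$. We call $\mathcal C_q:=\{\lambda_1\ge0\}$ a *Chebyshev cone*. It lies between $\mathcal L_{45^\circ}$ and the circular cone with $\cot\theta=\cos(\pi/d)$.

A *standard cone* is a finite product of half-lines and Chebyshev cones. Its spectral values are those of its factors, a half-line contributing its coordinate. Its *size* is its dimension, which also bounds the number of spectral values. A cone has a *lift of size* $s$ if it equals $\pi(H\cap V)$, where $H$ is a standard cone of size $s$, $V$ is a subspace and $\pi$ is linear.

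In suitable coordinates every proper cone has the form
$$K=K(\Omega):=\{(x_1,x_2)\mid x_1\ge0,\ x_2\in x_1\Omega\},$$
where $\Omega$ is a convex body with $0$ in its interior. Put $K_\delta:=K((1+\delta)\Omega)$. A *$\delta$-lift* of $K$ is a lift of a cone lying between $K$ and $K_\delta$. We call $K$ *uniformly curved* if there are $0<c_0\le c_1$ such that
$$c_0\|p-p'\|^2\le\langle p'-p,\nu(p')\rangle\le c_1\|p-p'\|^2\qquad(p,p'\in\partial\Omega),\tag{1.4}$$
where $\nu$ is the outer unit normal.

Dudley [4] approximates any cone by a polyhedral cone with $O(\delta^{-(n-2)/2})$ facets. Ben-Tal and Nemirovski [2] use the symmetry of the second-order cone to give it polyhedral $\delta$-lifts of size $O(n\log(1/\delta))$. For polygons without symmetry, the polyhedral lifts of Shitov [18] and of Kwan, Sauermann and Zhao [12] have size a power of the number of vertices. A power is unavoidable, even for lattice polygons, both for polyhedral lifts [5] and for semidefinite lifts [3]. Raghavendra, Ryder, Srivastava and Weitz [15] construct hyperbolicity cones with no small spectrahedral description, and a recent preprint [14] gives one with no semidefinite lift at all. Those constructions produce special cones, whereas here the cone is prescribed.

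We prove that $K$ has $\delta$-lifts of size polylogarithmic in $1/\delta$ if $n\in\{3,4\}$, or if $n$ is fixed and $K$ is uniformly curved (Theorem 3.4). Lattice polygons and lattice 3-polytopes have exact lifts of size polylogarithmic in their coordinates (Theorem 3.2). Section 4 shows that the extra variables are needed.

## 2. The matching condition

A form $h$ of degree $d$ is *hyperbolic* with respect to $e$ if $h(e)\ne0$ and, for every $x$, all roots $\lambda_j(x)$ of $\lambda\mapsto h(x-\lambda e)$ are real. Its *hyperbolicity cone* is $\{\min_j\lambda_j\ge0\}$.

**Lemma 2.1** ([6, 1, 8])**.** *Let $h$ be hyperbolic of degree $d$. Then $\min_j\lambda_j$ is concave, and $h$ is hyperbolic, with the same cone, with respect to each interior point of its cone. The function (1.1) is convex for every convex $f:\mathbb R\to\mathbb R$, and $-\sum_j\ln\lambda_j$ is a self-concordant barrier with parameter $d$.*

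Let $T_d$ be the Chebyshev polynomial and $e=(1,0)$. The numbers (1.2) are the roots belonging to
$$h(x)=\|x_2\|^dT_d(x_1/\|x_2\|)-q(x_2).$$
So Lemma 2.1 applies to Chebyshev cones and, by taking products, to all standard cones. The cubic case of this form appears in Saunderson [17]. The idea of storing data in a hyperbolic polynomial, by adding a form that is constant along $e$, is used in [15].

Let $A,B$ be finite sets. A *matrix* is a function $M:A\times B\to\mathbb R$, and $|M|\le s$ is meant entrywise. A *rectangle* is a subset $X\times Y$ of $A\times B$. The *cost* of $M$ is the least size of a standard cone $H$ such that
$$M(a,b)=\langle F(a),G(b)\rangle\quad\text{with }F(a)\in H,\ G(b)\in H^*,\tag{2.1}$$
where $H^*$ is the dual cone. Cost is subadditive. It does not increase under multiplication by $\alpha(a)\beta(b)$ with $\alpha,\beta\ge0$. If $A\times B$ is partitioned into rectangles, the cost of $M$ is at most the sum of the costs of its restrictions.

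**Lemma 2.2** (cf. [21, 7])**.** *Let $A,B\subset\mathbb R^n$, where $B$ spans $\mathbb R^n$. If the matrix $\langle a,b\rangle$ has cost $s$, then some cone between $\operatorname{cone}A$ and $B^*:=\{x\mid\langle x,b\rangle\ge0\ \forall b\in B\}$ has a lift of size $s$.*

*Proof.* Take a factorization (2.1). Let $V$ consist of those $y$ for which some $x$ satisfies $\langle x,b\rangle=\langle y,G(b)\rangle$ for all $b\in B$. This $x$ is unique; call it $\pi(y)$. Then $\pi(F(a))=a$ and $\pi(H\cap V)\subseteq B^*$. □

**Lemma 2.3.** *Let $M$ have rank at most $r$, and let $|M|\le s$.*

1. *$M(a,b)=s\langle x(a),y(b)\rangle$ with $x(a),y(b)\in[-1,1]^r$.*
2. *For each constant $\sigma\ge rs$, the matrix $\sigma+M$ has cost at most $2r$.*
3. *For $0<\eta\le1$, there is a partition into at most $(5r/\eta)^{2r}$ rectangles on each of which $M$ varies by at most $\eta s$.*

*Proof.* (1) Among the rows of $M$, choose a basis of the row space of maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis.

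(2) We may take $s=\sigma/r$. Then use (1) and
$$1+xy=\tfrac12(1+x)(1+y)+\tfrac12(1-x)(1-y).\tag{2.2}$$

(3) Cut $[-1,1]$ into $\lceil4r/\eta\rceil$ equal intervals, and group rows and columns by the intervals containing their coordinates. □

Fix $m\ge2$. *Labels* are maps $u:A\to\{0,1\}^m$ and $v:B\to\{0,1\}^m$. A pair $(a,b)$ is *matched* if $u(a)=v(b)$. Let $D(a,b)$ be the Hamming distance between $u(a)$ and $v(b)$. The matrix $D$ is a sum of $2m$ nonnegative matrices of rank at most one, so its rank and cost are at most $2m$.

The next lemma is the only place where Chebyshev cones enter the construction.

**Lemma 2.4.** *For every function $T:\{0,1\}^m\to[-1,1]$, the matrix $4m^2D+T(u)-T(v)$ has cost at most $5m$.*

*Proof.* Use coordinates $z_{i,c}$ on $\mathbb R^{2m}$, with $1\le i\le m$ and $c\in\{0,1\}$. Given numbers $q_w\in[-1,1]$, put
$$q(z):=m^m\sum_{w\in\{0,1\}^m}q_w\prod_{i=1}^m z_{i,w_i}^2 .$$
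The arithmetic-geometric mean inequality gives
$$|q(z)|\le m^m\prod_i(z_{i,0}^2+z_{i,1}^2)\le\|z\|^{2m}.$$
So $\mathcal C_q$ is a Chebyshev cone of size $2m+1$. It is the epigraph of
$$\gamma(z):=\|z\|\cos\frac{\arccos q(\bar z)}{2m},$$
which is sublinear by Lemma 2.1.

Let $z^w$ be the $0/1$ vector whose nonzero coordinates are the $z_{i,w_i}$. Then $q(z^w/\sqrt m)=q_w$. Hence the values $\gamma(z^w)$ can be prescribed independently in $[\sqrt m\cos\frac{\pi}{2m},\sqrt m]$. This interval has length at least $m^{-2}$, so we can arrange
$$\gamma(z^w)=\text{const}+\frac{T(w)}{2m^2}.$$

Let $g=g(v)$ be a subgradient of $\gamma$ at $z^v$. Then $(1,-g)\in\mathcal C_q^*$ and $\langle g,z^v\rangle=\gamma(z^v)$. Also $\|g\|\le1$, because $\gamma\le\|\cdot\|$. Thus the matrix
$$\big\langle(\gamma(z^u),z^u),(1,-g)\big\rangle=\frac{T(u)-T(v)}{2m^2}-\sum_i(g_{i,u_i}-g_{i,v_i})$$
has cost at most $2m+1$. The matrix
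$$2D+\sum_i(g_{i,u_i}-g_{i,v_i})=\sum_{i,c}\mathbf 1[u_i=c]\cdot\mathbf 1[v_i\ne c]\,(2+g_{i,c}-g_{i,v_i})$$
has cost at most $2m$. Add the two matrices and multiply by $2m^2$. □

**Lemma 2.5.** *Suppose $M$ has rank at most $r$, satisfies $|M|\le s$, and vanishes on all matched pairs. Then $M+4m^2r^2sD$ has cost at most $20mr^2$.*

*Proof.* Take $s=1$ and write $M=\langle x(a),y(b)\rangle$ as in Lemma 2.3. Let $P_w$ be the orthogonal projection onto the span of $\{x(a)\mid u(a)=w\}$. Then $P_{u(a)}x(a)=x(a)$ and $P_{v(b)}y(b)=0$. Therefore
$$M=\sum_{i,k=1}^r x_iy_k\tau_{ik},\qquad\tau_{ik}:=(P_u)_{ik}-(P_v)_{ik}.$$
The entries of $P_w$ lie in $[-1,1]$, so Lemma 2.4 applies to $4m^2D\pm\tau_{ik}$. Now
$$4m^2D+x_iy_k\tau_{ik}=\frac{1+x_iy_k}{2}(4m^2D+\tau_{ik})+\frac{1-x_iy_k}{2}(4m^2D-\tau_{ik}).$$
By (2.2) this has cost at most $20m$. Sum over $i$ and $k$. □

Let $\Delta,R\ge1$. A nonnegative matrix $S$ satisfies the *matching condition* $(\Delta,R)$ *at scale* $t$ if $A\times B$ can be partitioned into at most $\Delta$ rectangles, each with its own labels, so that
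$$S\le t\ \text{ on matched pairs},\qquad S>t/R\ \text{ on unmatched pairs}.\tag{2.3}$$
When $|A|+|B|\le2^m$, labels taken from any set can be renamed to lie in $\{0,1\}^m$.

The following proof reuses the same factors on many well separated blocks, as is done in [12]. Lemma 2.5 allows us to do so at every scale, with costs that add from one scale to the next.

**Theorem 2.6.** *Let $m\ge n\ge2$ and $|A|+|B|\le2^m$. Suppose $S$ has rank at most $n$, has entries in $\{0\}\cup[2^{-m},1]$, and satisfies the matching condition $(\Delta,R)$ at every scale $t\in[2^{-m-1},1]$. Then $S$ has cost at most $\Delta^2(mR)^{Cn}$, where $C$ is an absolute constant.*

*Proof.* At scale $2^{-m-1}$ the matched pairs are exactly the zeros of $S$. So the condition also holds at all smaller scales. Put
$$r:=2n+2m+1,\qquad\kappa:=\frac1{2r},\qquad\Lambda:=12m^2r^2,\qquad\varepsilon:=\frac{\kappa}{R(2+\Lambda m)},$$
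and $t_l:=\varepsilon^{-1}(\kappa\varepsilon)^l$. Let $L$ be the first index with $t_L<2^{-m}$. Then $1\le L\le m+1$.

For $0\le l\le L$ we construct a matrix $M_l$ and a partition of $A\times B$ into rectangles, called *tiles*, with the following properties.

**(a)** Each tile is passive or active. On a passive tile, $M_l=\kappa\varepsilon t_l$. An active tile carries labels and a matrix $\tilde S$ of rank at most $n$ such that
$$|\tilde S|\le2\varepsilon t_l,\qquad\tilde S=S\ \text{on matched pairs},\qquad M_l=\tilde S+\Lambda\varepsilon t_lD.$$

**(b)** Let $l\ge1$. Then $|M_l|\le\kappa t_l$. If $M_l(a,b)\ne S(a,b)$, then $S(a,b)\ge\varepsilon t_l$, and $|M_l|\le\kappa S(a,b)$ on the whole tile containing $(a,b)$.

For $l=0$, take one active tile with constant labels and $\tilde S=S$. Thus $M_0=S$.

For $l\ge1$, fix a rectangle of the matching condition at scale $t_l$. On each nonempty block $\{u=w\}\times\{v=w\}$, write $S=t_l\langle x(a),y(b)\rangle$ with $x(a),y(b)\in[-1,1]^n$. Give the zero vector to rows and columns that lie in no such block. Then $\tilde S:=t_l\langle x(a),y(b)\rangle$ is defined on the whole rectangle and equals $S$ on matched pairs.

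By Lemma 2.3(3), cut the rectangle into at most $(5n^2/\varepsilon)^{2n}$ tiles on which $\tilde S$ varies by at most $\varepsilon t_l$. Declare a tile active if $|\tilde S|\le2\varepsilon t_l$ on it, and passive otherwise. Define $M_l$ by (a).

On a passive tile $|\tilde S|>\varepsilon t_l$ throughout. Hence $S>\varepsilon t_l$ on its matched pairs, and $S>t_l/R\ge\varepsilon t_l$ on its unmatched pairs. On an active tile, $|M_l|\le(2+\Lambda m)\varepsilon t_l=\kappa t_l/R$. There $M_l\neq S$ only at unmatched pairs, where $S>t_l/R$. This proves (b).

We now estimate each term of
$$S=\sum_{l=0}^{L-1}(M_l-M_{l+1})+M_L.\tag{2.4}$$
Let $Q$ be the intersection of a tile of level $l$ with a tile of level $l+1$. On $Q$, the matrix $M_{l+1}$ has rank at most $n+2m$, and $|M_{l+1}|\le\kappa^2\varepsilon t_l$. If the tile of level $l$ is passive, Lemma 2.3(2) shows that $M_l-M_{l+1}$ has cost at most $2r$ on $Q$.

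If it is active, cut $Q$ into at most $(10n/(\kappa^2\varepsilon))^{2n}$ rectangles on which its matrix $\tilde S$ varies by at most $\kappa\varepsilon t_{l+1}$. Fix one of them and put $W:=\tilde S-M_{l+1}$. Then $W$ has rank at most $r-1$, and
$$|W|\le3\varepsilon t_l,\qquad M_l-M_{l+1}=W+\Lambda\varepsilon t_lD.$$
Here and in the two cases below, the labels are those of level $l$.

*Case 1. $W$ vanishes on all matched pairs of this rectangle.* By Lemma 2.5, $M_l-M_{l+1}$ has cost at most $20mr^2$ on it.

*Case 2. $W(a,b)\ne0$ for some matched pair.* Put $\sigma:=S(a,b)=\tilde S(a,b)$. Since $M_{l+1}(a,b)\ne\sigma$, property (b) gives $\sigma\ge\varepsilon t_{l+1}$ and $|M_{l+1}|\le\kappa\sigma$ on the rectangle. Also $|\tilde S-\sigma|\le\kappa\varepsilon t_{l+1}\le\kappa\sigma$. Thus $|W-\sigma|\le\sigma/r$, and $W$ has cost at most $2r$ by Lemma 2.3(2). So $M_l-M_{l+1}$ has cost at most $2r+2m$ on this rectangle.

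It remains to treat $M_L$. It is a positive constant on passive tiles. At a matched pair of an active tile we have $S=\tilde S<2^{-m}$, so $\tilde S=0$ there. Lemma 2.5 applies with $s=3\varepsilon t_L$.

Altogether, the cost of $S$ is at most
$$(m+2)\cdot\Delta^2\Big(\frac{5n^2}{\varepsilon}\Big)^{4n}\Big(\frac{10n}{\kappa^2\varepsilon}\Big)^{2n}\cdot20mr^2.$$
Since $n\le m$, $r\le5m$ and $1/\varepsilon=O(Rm^6)$, the theorem follows. □

## 3. Cones satisfying the condition

It is convenient to describe partitions by dialogues. A row player knows $a$ and a column player knows $b$. Each message depends only on the speaker's index and on the earlier messages. The pairs producing a given transcript then form a rectangle. At the end, each player chooses a label without announcing it.

Let $P\subset[0,\frac13]^3$ be a three-dimensional polytope with vertex set $A$. Let $B$ be the set of affine functions $b(p)=b_0+b_1p_1+b_2p_2+b_3p_3$ that are nonnegative on $P$, vanish on a facet, and satisfy $\max_{1\le i\le3}|b_i|=1$. The *slack matrix* is $S(a,b):=b(a)\in[0,1]$. We identify $a$ with $(1,a)$ and $b$ with its coefficient vector. Both lie in $[-1,1]^4$.

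In the next proof, Step 1 is a metric analogue of the rectilinear layouts of planar graphs [16]. The later steps replace order comparisons by an equality test, in the spirit of [9].

**Lemma 3.1.** *If $|A|+|B|\le2^m$, then $S$ satisfies the matching condition with $\Delta=O(m^5)$ and $R=128$ at every scale $t\in[2^{-m-1},1]$.*

*Proof.* Put $\tau:=t/128$. We use two devices.

*Volume classes.* For a finite set $Z\subset[-1,1]^4$, consider the largest absolute determinant of four vectors from $Z\cup\{\tau e_1,\dots,\tau e_4\}$, where the $e_i$ are the coordinate vectors. Let $\mu(Z)$ be the integer part of its binary logarithm. The determinant lies in $[\tau^4,16]$, so $\mu$ takes $O(m)$ values.

Suppose $Z\subseteq Z'$ and $\mu(Z)=\mu(Z')$. By Cramer's rule, each vector of $Z'$ is a combination of four maximizing vectors for $Z$, with coefficients in $[-2,2]$. Hence, for $w\in[-1,1]^4$ and $s\ge\tau$,
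$$|\langle\cdot,w\rangle|\le s\ \text{on }Z\quad\Longrightarrow\quad|\langle\cdot,w\rangle|\le8s\ \text{on }Z'.\tag{3.1}$$

*Splitting an interval.* Suppose one player holds an element $z$ of an ordered set with at most $2^m$ elements, and the other holds an interval $[z_-,z_+]$ of that set. Number the elements in order by binary strings of length $m$. If the interval is empty, its holder says so, and the dialogue ends with different labels.

Otherwise the holder announces the length $k$ of the longest common prefix of $z_-$ and $z_+$, and privately notes this prefix. The other player privately notes the first $k$ digits of $z$ and announces the next digit, taken to be $1$ if $k=m$. Then $z\in[z_-,z_+]$ if and only if the notes agree and one inequality holds. This inequality is $z\ge z_-$ if the digit is $0$, and $z\le z_+$ if it is $1$. There are $O(m)$ possible transcripts.

*Step 1.* The column player announces an index $i\ge1$ and a sign with $b_i=\pm1$. We restrict $B$ to the columns making this announcement and, permuting coordinates, assume $i=1$. Define the possibly empty intervals
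$$I(b):=\operatorname{conv}\{a_3\mid a\in A,\ b(a)\le\tau\},\qquad J(a):=\operatorname{conv}\{b_2\mid b\in B,\ b(a)\le\tau\},$$
and let $E:=\{(a,b)\mid a_3\in I(b),\ b_2\in J(a)\}$. Every pair with $S\le\tau$ lies in $E$.

Conversely, let $(a,b)\in E$. There is $a'\in P$ with $a'_3=a_3$ and $b(a')\le\tau$. There is also $b'\in\operatorname{conv}B$ with $b_2'=b_2$ and $b'(a)\le\tau$. Since $b_1'=b_1$, the function $b-b'$ depends only on the third coordinate. So it has the same value at $a$ and at $a'$, and
$$S(a,b)=b'(a)+b(a')-b'(a')\le2\tau.\tag{3.2}$$

*Step 2.* The players split both intervals in the definition of $E$. Fix the transcript and a value of the notes. Let $X$ and $Y$ be the sets of rows and columns consistent with them. Every pair of $E$ lies in such a block $X\times Y$. On this block, $E$ is given by two inequalities. That is, there are maps $\xi:X\to\mathbb R^2$ and $\eta:Y\to\mathbb R^2$ with
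$$(a,b)\in E\iff\xi(a)\le\eta(b)\ \text{coordinatewise}.$$
From now on, each player works in the block determined by that player's own notes. The final labels will agree only if all the notes do.

*Step 3.* Put $Y_a:=\{b\in Y\mid\xi(a)\le\eta(b)\}$. The row player announces $g:=\mu(Y_a)$. Let $Z$ be the set of minimal points of
$$\{\xi(a')\mid a'\in X,\ \mu(Y_{a'})=g\}.$$
The row player chooses $\zeta(a)\in Z$ with $\zeta(a)\le\xi(a)$. Thus $\zeta(a)=\xi(a')$ for some $a'$ with $Y_a\subseteq Y_{a'}$ and $\mu(Y_{a'})=g$. By (3.1) and (3.2), on $X\times Y$ we have
$$(a,b)\in E\quad\Longrightarrow\quad\zeta(a)\le\eta(b)\quad\Longrightarrow\quad S(a,b)\le16\tau.\tag{3.3}$$
Order $Z$ by increasing first coordinate. The second coordinate then decreases, so $\{z\in Z\mid z\le\eta(b)\}$ is an interval. The players split this interval against $\zeta(a)$ and append the new notes to the old ones.

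*Step 4.* Let $X'\times Y'$ be the block given by the transcript and all the notes. On it, $\zeta(a)\le\eta(b)$ is a single inequality. Hence the sets
$$X_b:=\{a\in X'\mid\zeta(a)\le\eta(b)\},\qquad b\in Y',$$
are nested. The column player announces $g':=\mu(X_b)$. Let $X^*$ be the largest of these sets with volume class $g'$, or the empty set if there is none.

The column label is the list of the column player's notes. The row label is the list of the row player's notes if $a\in X^*$, and a special symbol otherwise.

If $S(a,b)\le\tau$, then $(a,b)\in E$. So all notes agree and $a\in X_b\subseteq X^*$, and the pair is matched. If the pair is matched, then the players work in the same block and $a\in X^*$. By (3.3) and (3.1), $S(a,b)\le128\tau=t$. This is (2.3).

The dialogue consists of the first announcement, three splittings and two volume classes. So it has $O(m^5)$ transcripts. □

**Theorem 3.2.** *Let $N\ge3$. Let $P$ be a convex polygon with vertices in $\{0,\dots,N\}^2$, or a three-dimensional polytope with vertices in $\{0,\dots,N\}^3$. Then the cone over $P$ has a lift of size at most $(\log_2N)^C$, where $C$ is an absolute constant.*

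*Proof.* A polygon $P$ is a projection of $P\times[0,1]$, so assume $\dim P=3$. There are at most $(N+1)^3$ vertices and, by Euler's formula, at most twice as many facets. Each facet has an integer normal with entries at most $2N^2$ in absolute value. After scaling $P$ by $1/(3N)$, the nonzero entries of the slack matrix are therefore at least $1/(6N^3)$.

Apply Lemma 3.1 and Theorem 2.6 with $n=4$ and $m=\lceil\log_2(24N^3)\rceil$. Both $\operatorname{cone}A$ and $B^*$ equal the cone over $P$, so Lemma 2.2 gives the lift. □

Briët, Dadush and Pokutta [3] show that some lattice polygon with $k$ vertices in $[0,4k^2]^2$ needs matrices of order $\Omega((k/\log k)^{1/4})$ in every semidefinite extended formulation. Applying Theorem 3.2 to it gives the following separation.

**Corollary 3.3.** *For all large $k$ there is a $k$-gon that is a projection of an affine section of a hyperbolicity cone of dimension and degree $(\log k)^{O(1)}$, but whose semidefinite extension complexity is $\Omega((k/\log k)^{1/4})$.*

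We now come to the main theorem.

**Theorem 3.4.** *Let $K=K(\Omega)\subset\mathbb R^n$ be a proper cone and $0<\delta\le\frac12$.*

1. *If $n\in\{3,4\}$, then $K$ has a $\delta$-lift of size at most $C_K(\log\frac1\delta)^C$.*
2. *If $n\ge3$ and $K$ is uniformly curved, then $K$ has a $\delta$-lift of size at most $C_K(\log\frac1\delta)^{Cn}$.*

*Here $C$ is an absolute constant and $C_K$ does not depend on $\delta$.*

*Proof.* (1) Take a grid of mesh $c\delta$, and let $P$ be the convex hull of the cells that meet $\Omega$. For small $c=c(\Omega)$ we have $\Omega\subseteq P\subseteq(1+\delta)\Omega$. Up to an affine map, Theorem 3.2 applies to $P$ with $N=O(1/\delta)$.

(2) Scale $\Omega$ to have diameter at most $1$, and let it contain the ball of radius $\rho$ about $0$. Put $\eta:=\rho\delta/4$, and let $Z$ be a maximal $\eta$-separated subset of $\partial\Omega$. Take the rows $(1,p)$ and the columns $(\langle p',\nu(p')\rangle,-\nu(p'))$, for $p,p'\in Z$. Their matrix of inner products is
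$$S(p,p')=\langle p'-p,\nu(p')\rangle.$$
It has rank at most $n$. By (1.4), its nonzero entries lie in $[c_0\eta^2,1]$. Since $|Z|=O(\eta^{-n})$, we may take $m=O(\log\frac1\delta)$ in Theorem 2.6.

To verify the matching condition at scale $t$, put $R:=4nc_1/c_0$. Divide $\mathbb R^{n-1}$ into half-open cubes of side $s:=\sqrt{t/(Rc_0)}$, indexed by $\mathbb Z^{n-1}$. The row label is the index of the cube containing $p$, and the row player announces it modulo $3$. The column label is the unique index with this residue that differs from the index of $p'$ by at most $1$ in each coordinate.

If $S\le t/R$, then $\|p-p'\|\le s$, and the pair is matched. If the pair is matched, then $S\le4nc_1s^2=t$. So the condition holds with $\Delta=3^{n-1}$.

Theorem 2.6 and Lemma 2.2 now give a lift of the required size for a cone between $K(\operatorname{conv}Z)$ and $K(Q)$. Here $Q$ is the intersection of the supporting half-spaces of $\Omega$ at the points of $Z$.

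The support functions of $\operatorname{conv}Z$ and $\Omega$ differ by at most $\eta$, so $(1-\frac\delta4)\Omega\subseteq\operatorname{conv}Z$. For $p\in\partial\Omega$, a point $p'\in Z$ within distance $\eta$ satisfies
$$\langle p,\nu(p')\rangle\ge(1-\tfrac\delta4)\langle p',\nu(p')\rangle,$$
so $Q\subseteq(1-\frac\delta4)^{-1}\Omega$. Since $(1-\frac\delta4)^{-2}\le1+\delta$, rescaling $x_2$ gives a $\delta$-lift. □

## 4. Counterexamples without lifting

Without extra variables, a uniformly curved cone may need a number of spectral values that is a power of $1/\delta$, with exponent proportional to the dimension. We prove this with the trace function of the exponential.

**Lemma 4.1.** *Let $h$ be hyperbolic with respect to $e$, with roots $\lambda_1\le\dots\le\lambda_d$.*

1. *If $y$ lies in the hyperbolicity cone, then $\lambda_j(x+y)\ge\lambda_j(x)$ for all $x$ and $j$.*
2. *For all $x,y$, the function $\tau\mapsto\exp^{\rm tr}(x+\tau y)$ has a nonnegative fourth derivative.*

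*Proof.* By [11, 13], there are real symmetric matrices $X,Y$ such that the numbers $\lambda_j(\sigma x+\tau y)$ are the eigenvalues of $\sigma X+\tau Y$ for all real $\sigma,\tau$. Part (1) is then Weyl's inequality. Part (2) for symmetric matrices is a case of [10, Corollary 1.2], and also follows from Stahl's theorem [19]. □

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For each $n\ge3$ there are a uniformly curved cone $K\subset\mathbb R^n$ and $c_n>0$ such that, for all small $\delta$, every hyperbolic form whose cone lies between $K$ and $K_\delta$ has degree at least $c_n\delta^{-c(n-2)}$.*

*Proof.* *Step 1: the cone.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Fix $0<\varepsilon\le\frac18$ with $\varepsilon|\chi''|\le\frac14$. Put
$$s_l:=s_0(\varepsilon/32)^{l/2},\qquad\Gamma_0:=\{0\},\qquad\Gamma_l:=\Gamma_{l-1}+\{\pm s_l\},$$
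$$\psi(z):=\sum_{l\ge1}\sum_{p\in\Gamma_l}s_l^2\,\chi\Big(\frac{z-p}{s_l}\Big).$$
Bumps of the same level have disjoint supports. Since $s_l\le s_{l-1}/16$, each bump of level $l\ge2$ is supported where its parent is constant. Hence $\psi\in C^{1,1}$, with $\varepsilon|\psi''|\le\frac14$ almost everywhere, $\psi=O(s_0^2)$ and $\psi'=O(s_0)$. For the same reason,
$$\psi(p+js_l)=\psi(p)+s_l^2\,\mathbf 1[|j|=1]\qquad(p\in\Gamma_{l-1},\ j=0,\pm1,\pm2).\tag{4.1}$$

Let $k:=n-2$ and $\Phi(z):=1+\frac12\|z\|^2+\varepsilon\sum_{i=1}^k\psi(z_i)$. Define a positively homogeneous function $\gamma$ on $\mathbb R\times\mathbb R^k$ as follows. It is the Euclidean norm when the first coordinate is nonpositive, and
$$\gamma(1,z):=\sqrt{1+\|z\|^2}+\chi(\|z\|/\sigma)\big(\Phi(z)-\sqrt{1+\|z\|^2}\big).$$
Choose $\sigma$ small, and then $s_0$ small. The Hessian of $\gamma(1,\cdot)$ then lies between $\frac12I$ and $2I$ almost everywhere on $\|z\|\le\sigma$. Moreover $\gamma(1,z)=\Phi(z)\le2$ on $[-s_0,s_0]^k$, and this cube contains all points used below.

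Thus $\gamma$ is convex. On the unit sphere its Hessian is bounded, and it is uniformly positive transversally to the rays. By Taylor's formula and compactness, $\Omega:=\{\gamma\le1\}$ satisfies (1.4). Let $K:=K(\Omega)=\{x_1\ge\gamma(x_2)\}$.

*Step 2: a trace function.* Let $h$ have degree $d$ and a hyperbolicity cone between $K$ and $K_\delta$. Take its roots with respect to $e=(1,0)$. Put
$$X(z):=(\Phi(z),1,z),\qquad Z_\beta(z):=\exp^{\rm tr}(-\beta X(z))\qquad(\beta>0).$$
Since $X(z)\in\partial K$, its smallest root lies in $[0,2\delta]$. So $Z_\beta(z)$ is nonincreasing in $\beta$, and
$$\exp(-2\beta\delta)\le Z_\beta(z)\le d.\tag{4.2}$$
Because $\nabla^2\Phi\preceq2I$, the vector $2X(z)+2\|z-p\|^2e-X(p)$ equals $X(2z-p)$ plus a nonnegative multiple of $e$. It therefore lies in $K$, and Lemma 4.1(1) gives
$$Z_{2\beta}(z)\le\exp(2\beta\|z-p\|^2)\,Z_\beta(p).\tag{4.3}$$

*Step 3: descent.* Put $\beta_l:=\varepsilon/s_l^2$ and fix $p\in\Gamma_{l-1}^k$. Consider five points $z(j)$, $|j|\le2$, which differ only in the $i$-th coordinate, where they equal $p_i+js_l$. By (4.1), there are vectors $x,y$ with
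$$X(z(j))=x+jy+s_l^2\big(\tfrac12j^2+\varepsilon\mathbf 1[|j|=1]\big)e.$$
By Lemma 4.1(2), the fourth difference of $j\mapsto\exp^{\rm tr}(-\beta_l(x+jy))$ is nonnegative. With $Z^j:=Z_{\beta_l}(z(j))$, this reads
$$4\exp(\tfrac\varepsilon2+\varepsilon^2)(Z^1+Z^{-1})\le\exp(2\varepsilon)(Z^2+Z^{-2})+6Z^0.$$
Hoeffding's lemma gives $\frac14(\exp(2\varepsilon)+3)\le\exp(\frac\varepsilon2+\frac{\varepsilon^2}2)$. So the mean of $Z^1$ and $Z^{-1}$ is at most $\exp(-\varepsilon^2/2)$ times a fixed weighted mean of $Z^0,Z^2,Z^{-2}$.

Apply this in each of the $k$ coordinates in turn. We obtain points $p'\in p+\{\pm s_l\}^k\subseteq\Gamma_l^k$ and $z\in p+\{0,\pm2s_l\}^k$ with
$$Z_{\beta_l}(p')\le\exp(-k\varepsilon^2/2)\,Z_{\beta_l}(z).$$
We have $\beta_l\ge2\beta_{l-1}$ and $2\beta_{l-1}\|z-p\|^2\le k\varepsilon^2/4$. Hence (4.3) yields
$$Z_{\beta_l}(p')\le\exp(-k\varepsilon^2/4)\,Z_{\beta_{l-1}}(p).$$
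Iterate up to the last $L$ with $\beta_L\delta\le1$. By (4.2), $d\ge\exp(Lk\varepsilon^2/4-2)$. Since $\beta_L=\beta_0(32/\varepsilon)^L$, the theorem holds with $c=\varepsilon^2/(4\ln(32/\varepsilon))$. □

## 5. Conclusion

Up to a lift and an error $\delta$, the single decomposition (1.3) serves every proper cone of dimension three or four and every uniformly curved cone. The lifted cone has convex trace functions and an explicit self-concordant barrier. In fixed dimension, its number of variables and of spectral values is polylogarithmic in $1/\delta$.

The shape of $K$ is stored in the forms $q$, whose number of coefficients is a power of $1/\delta$. So the theorems do not by themselves give a fast algorithm. We have not tried to optimize the exponent $C$. Two questions are left unanswered here. The first is whether Theorem 3.4(1) holds for $n=5$. The second is whether Theorem 3.2 holds for arbitrary real vertices, with $N$ replaced by the number of vertices.
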